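# Sensitivity analysis, monotonicity and total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parameter of a Bayesian network is moved further from its original value, the distribution moves further from the original one. We ask whether this remains true in models whose interpolating polynomial is not multilinear, such as dynamic Bayesian networks. It does for Markov chains, but in general the answer depends on the divergence. We prove that total variation has the property in every monomial model and that, up to scale, no other symmetric $\phi$-divergence does. We also determine by how much other divergences can overstate the smaller change. The exact worst-case factor is $2$ for the squared Hellinger distance and the Jensen–Shannon divergence, and it is infinite for the Jeffreys and Pearson divergences. For the Chan–Darwiche distance under proportional covariation in degree $d$, it is $1$ if $d\le4$, $6/5$ if $d=5$, and $(\lfloor d/2\rfloor+1)/3$ if $d\ge6$.

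*Keywords:* CD distance; Dynamic Bayesian networks; Interpolating polynomial; Sensitivity analysis; $\phi$-divergences.

## 1. Introduction

The probabilities of a Bayesian network (BN) are elicited or estimated, and often have to be revised once the outputs of the network are inspected. Sensitivity analysis supports this revision in two steps. Sensitivity functions identify the parameter values that give an acceptable output, and a divergence then selects the value that disturbs the original distribution least [4]. The usual choices are the *Chan–Darwiche (CD) distance* [5] and the *$\phi$-divergences* [1, 6], among which total variation has received particular attention [16].

Leonelli, Görgen and Smith [11] studied these methods for models whose atomic probabilities are monomials. They proved that proportional covariation minimizes all the above divergences in single conditional probability table (CPT) analyses of multilinear models. They also showed that it need not minimize the CD distance in non-multilinear models, a class that includes dynamic Bayesian networks (DBNs). Further optimality conditions were found by Leonelli [10] and by Leonelli and Riccomagno [12].

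These results compare different covariation schemes at the same new parameter value. In this paper we compare different values under the same scheme: *does a larger change, in the same direction, always give a more distant distribution?* The question matters because polynomial sensitivity functions can give several intervals of acceptable values. If the answer is yes, only the nearest acceptable value on each side needs to be examined. In the multilinear analyses of [11] the answer is immediate, since the varied distribution moves along a straight line. We have not found the question considered for general monomial models.

We first show that the answer is yes, for all these divergences, when one row of a Markov chain is varied. It can be no in a DBN with three variables, where a parameter may control both the outcome of a trial and the number of trials observed. However, some divergences are monotone in every monomial model, even when many parameters vary together. Total variation is one, and we prove that it is the only symmetric $\phi$-divergence of this kind. We also classify the monotone divergences in the power family and among all generators that are finite at zero. We then compute the largest possible reversal for the standard $\phi$-divergences and, in every degree, for the CD distance.

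The closest earlier result we know is in the original paper of Ali and Silvey [1]. They required a divergence to increase along every family with monotone likelihood ratio, and showed that $\phi$-divergences do so. Monomial models need not have a monotone likelihood ratio. A different characterization of total variation, as the only $\phi$-divergence that is a metric, is given in [9]. Our counterexamples are binomial sampling plans in the sense of [8], and our result for Markov chains uses Blackwell's comparison of experiments [3].

Section 2 introduces the models and Section 3 the divergences. Section 4 treats models in which all these divergences are monotone. Section 5 treats general monomial models, and a discussion follows.

## 2. Monomial models and linear variations

### 2.1. Parametrisations and variations

Let $\theta=(\theta_1,\dots,\theta_k)$ be a vector of positive parameters, partitioned into *blocks* that each sum to one.

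**Definition 1.** A *monomial model* on a finite set $\mathbb Y$ has atomic probabilities $p_\theta(y)=c_y\theta^{\alpha_y}$, where $c_y>0$ and $\alpha_y\in\mathbb N_0^k$, which sum to one for every such $\theta$. Its *interpolating polynomial* is the formal sum $c(\theta)=\sum_y c_y\theta^{\alpha_y}$.

Blocks that are not varied are absorbed into the constants $c_y$, and atoms of probability zero are discarded. The *degree* of an analysis is the total degree of the resulting polynomial. When one transition row of a DBN with horizon $T$ is varied, the degree is at most $T-1$.

**Definition 2.** A *linear variation* is an affine map $t\mapsto\theta(t)$ from an interval into the parameter space. We write $p_t=p_{\theta(t)}$.

Any number of blocks may change in a linear variation. Proportional covariation gives a linear variation through the original parameter, and so does the order-preserving scheme of [14] on each side of the original value.

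In a *one-way proportional* analysis, one parameter is set to $t\in(0,1)$ and the rest of its block is rescaled by a common factor. With new constants $c_y>0$ we then have
$$p_t(y)=c_y\,t^{a_y}(1-t)^{b_y},\qquad a_y+b_y\le d, \tag{1}$$
where $d$ is the degree. Replacing $t$ by $1-t$ preserves this form, so it suffices to consider increases of $t$.

### 2.2. Sampling plans

**Definition 3.** Let $\mathcal C\subset\mathbb N_0^2$ be finite and contain $(0,0)$. The *sampling plan* $\mathcal C$ tosses a coin with success probability $t$ for as long as the numbers $(a,b)$ of successes $S$ and failures $F$ lie in $\mathcal C$. Its atoms are the complete sequences of tosses.

A plan is a model of the form (1). All our counterexamples come from three families.

**Example 1.**

- In the *gate* $G_n$, a first success ends the experiment, and a first failure is followed by exactly $n$ further tosses.
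- In the *ladder* $H_{j,k}$, the set $\mathcal C$ consists of the origin and the points visited by the word $S(F^kS)^j$. The degree is $(k+1)j+2$.
- In the *wedge* $W_n$, we take $\mathcal C=\{(a,b):b\le a\le 2b+1,\ a+b<n\}$.

The last two resemble the continuation regions of Wald's sequential tests [15].

**Proposition 1.** *Every plan of degree $d$ is realized by a one-way proportional analysis of a stationary, first-order, feed-forward DBN with three variables per slice and horizon $2d$. All its CPT entries can be made positive with an arbitrarily small change to any given finite set of $\phi$-divergence values.*

*Proof.* Take a flag $I\in\{0,1\}$, a coin $X\in\{S,F,\mathrm{idle}\}$ and a counter $Z\in\{0,\dots,d\}^2$, with initial values $1$, idle and $(0,0)$.

The only parent of $X(\tau+1)$ is $I(\tau)$. Its row is $(t,1-t,0)$ if $I(\tau)=1$ and $(0,0,1)$ otherwise. The counter $Z(\tau+1)$ is $Z(\tau)$ updated by $X(\tau)$, with entries capped at $d$. The flag $I(\tau+1)$ is $1$ exactly when $X(\tau)$ is not idle and this updated count lies in $\mathcal C$. Toss $m$ of the plan then occurs at time $2m$, and the possible trajectories correspond to the atoms of the plan.

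For positivity, mix the initial law and every fixed row with a uniform distribution of weight $\eta$, and replace the varied row by $(t,(1-t)(1-\eta),(1-t)\eta)$. The likelihood ratio of a trajectory between two values of $t$ does not depend on $\eta$, and its probability is continuous in $\eta$. Hence each $\phi$-divergence converges as $\eta\to0$. ∎

## 3. Divergence measures

**Definition 4.** For a convex $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, and positive distributions $p$ and $\tilde p$, let
$$\mathcal D_\phi(\tilde p,p)=\sum_y p(y)\,\phi\!\left(\frac{\tilde p(y)}{p(y)}\right),\qquad 
\mathcal D_{\rm CD}(\tilde p,p)=\log\max_y\frac{\tilde p(y)}{p(y)}-\log\min_y\frac{\tilde p(y)}{p(y)}.$$

We write $\phi(0)=\lim_{x\downarrow0}\phi(x)$ and $\phi'(\infty)=\lim_{x\to\infty}\phi(x)/x$. Either limit may be $+\infty$. Adding a multiple of $x-1$ to $\phi$ does not change $\mathcal D_\phi$. We can therefore arrange that $\phi\ge0$. If $\phi'(\infty)$ is finite, we can instead arrange that $\phi'(\infty)=0$, which makes $\phi$ nonincreasing.

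Total variation has generator $(1-x)_+$. The *power divergences* have generators
$$\phi_\lambda(x)=\frac{x^\lambda-1-\lambda(x-1)}{\lambda(\lambda-1)},\qquad\lambda\in\mathbb R.$$
Their limits at $\lambda=0$ and $\lambda=1$ give the Kullback–Leibler divergences $\mathrm{KL}(p\,\|\,\tilde p)$ and $\mathrm{KL}(\tilde p\,\|\,p)$. Up to scale, $\lambda=1/2$ gives the squared Hellinger distance and $\lambda=2$ gives Pearson's divergence.

We use two standard facts. First, none of the divergences in Definition 4 increases when the same Markov kernel is applied to both arguments, because the new likelihood ratios are weighted averages of the old ones. Second, if $\mathcal D_\phi$ is symmetric, then
$$\phi(x)-x\phi(1/x)=\gamma(x-1) \tag{2}$$
for a constant $\gamma$. Indeed, symmetry on two-point spaces says that the left side divided by $x-1$ takes the same value at any $x<1$ and any $x>1$.

Throughout, $t_0$ is the original parameter value and $t_0<t_1<t_2$. We write
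$$\mathcal D(t)=\mathcal D(p_t,p_{t_0}),\qquad L_i=\frac{p_{t_i}}{p_{t_0}},\qquad u=\frac{t_1-t_0}{t_2-t_0},$$
and $\mathbb E$ denotes expectation under $p_{t_0}$.

**Definition 5.** A divergence is *monotone* along a variation if $\mathcal D(t_1)\le\mathcal D(t_2)$ for all such triples. It is *always monotone* if this holds along every linear variation of every monomial model. The *reversal factor* $\rho(\phi)$ is the least $\rho\ge1$ such that $\mathcal D_\phi(t_1)\le\rho\,\mathcal D_\phi(t_2)$ in all these cases. It is $\infty$ if no such constant exists.

## 4. Models in which every divergence is monotone

We begin with a situation where the smaller change can be simulated from the larger one.

**Proposition 2.** *Let $Z_1,Z_2,\dots$ be independent letters from a finite alphabet, with a common positive law $\mu_t$ that is affine in $t$. Let $W$ be an independent, finitely valued variable whose law does not depend on $t$. For each value $w$, let $\mathcal C_w$ be a finite set of words closed under deletion of letters. Let $N$ be the least $n\ge0$ with $Z_1\cdots Z_n\notin\mathcal C_W$. Then every $\phi$-divergence and the CD distance are monotone for the law $q_t$ of $(W,Z_1,\dots,Z_N)$.*

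*Proof.* Given $(W,Z_1,\dots,Z_N)$, keep $W$ and build a new word, starting from the empty one. While the new word lies in $\mathcal C_W$, append a letter. With probability $u$ take the first unused letter of $Z$, and otherwise draw a fresh letter from $\mu_{t_0}$.

The observed letters never run out. If $m$ of them have been used, then $Z_1\cdots Z_m$ and all its prefixes are obtained from the current word by deletion. They therefore lie in $\mathcal C_W$, so $m<N$.

If the $Z_i$ have law $\mu$, the new letters are independent with law $u\mu+(1-u)\mu_{t_0}$. This kernel thus sends $q_{t_0}$ to itself and $q_{t_2}$ to $q_{t_1}$, and the result follows. ∎

**Theorem 1.** *Every $\phi$-divergence and the CD distance are monotone along a linear variation of*

*(a) one row of the transition matrix of a finite homogeneous Markov chain, with any horizon;*

*(b) one block of a monomial model, if the degree is at most two.*

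*Proof.* (a) Let $i$ be the state whose row is varied and $T$ the horizon. Let $W$ be the path up to and including the first visit to $i$, cut at time $T$. Let the letters be independent excursions from $i$, each listing the states up to and including the next visit to $i$, cut after $T$ steps. Only the first step of an excursion uses the varied row, so its law is affine in $t$.

Let $\mathcal C_w$ contain the words whose total duration, added to that of $w$, is less than $T$. This set is closed under deletion. The trajectory of the chain consists of the first $T$ states of $WZ_1\cdots Z_N$. Its transitions out of $i$ are exactly the first steps of $Z_1,\dots,Z_N$. The trajectory and $(W,Z_1,\dots,Z_N)$ therefore have the same likelihood ratio, and Proposition 2 applies.

(b) The polynomial $c-1$ vanishes on the hyperplane $\sum_j\theta_j=1$, so it equals $(\sum_j\theta_j-1)(q_0+\sum_jq_j\theta_j)$ for some constants $q_j$. Thus
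$$c(\theta)=(1-q_0)+\sum_j(q_0-q_j)\theta_j+\sum_{j,l}q_j\theta_j\theta_l .$$
The coefficients of $c$ are nonnegative, so $0\le q_j\le q_0\le1$.

Draw $\xi$ uniformly from $[0,1]$. Let $W=\mathcal C_W$ be the set that contains the empty word if $\xi<q_0$, and the one-letter word $j$ if $\xi<q_j$. With letters of law $\theta$, this is a model of Proposition 2 with interpolating polynomial $c$. The divergences depend only on that polynomial. ∎

**Example 2.** Neither part extends further. In the gate $G_2$, which has degree three, take $(t_0,t_1,t_2)=(0.1,0.7,0.9)$. Then $\max L_2=9$, whereas $L_1(FSS)=49/3$. For $\phi(x)=(x-9)_+$ we get $\mathcal D_\phi(t_1)>0=\mathcal D_\phi(t_2)$. The strict reversal persists if a small multiple of $(x-1)^2$ is added to $\phi$.

Every gate is also a Markov chain in which two rows vary together. The initial state leads, with probabilities $(t,1-t)$, to an absorbing state or to a state $i$. State $i$ leads, with the same probabilities, to one of two states that both return to $i$.

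## 5. Monotonicity in general monomial models

### 5.1. Monotone $\phi$-divergences

Although no kernel as above exists in general, the following inequality always holds.

**Lemma 1.** *Along any linear variation, $L_1\ge L_2^u$ at every atom.*

*Proof.* The function $\log p_t(y)=\log c_y+\sum_j\alpha_{y,j}\log\theta_j(t)$ is concave in $t$. ∎

**Theorem 2.** *Suppose $\phi$ is nonincreasing and that, for some $\gamma\ge0$,*
$$-x\,\phi'(x)\log x\le\gamma(x-1) \tag{3}$$
*wherever $\phi$ is differentiable. Then $\mathcal D_\phi$ is always monotone.*

*Proof.* Let $g(s)=\mathbb E\,\phi(L_2^s)$. Lemma 1 gives $\mathcal D_\phi(t_1)\le g(u)$, while $\mathcal D_\phi(t_2)=g(1)$. The function $g$ is Lipschitz on $[u,1]$. For all but countably many $s$ in this interval,
$$s\,g'(s)=\mathbb E\big[\phi'(L_2^s)\,L_2^s\log L_2^s\big]\ge\gamma\,(1-\mathbb E L_2^s)\ge0,$$
where atoms with $L_2=1$ contribute zero. The last step is Jensen's inequality. Hence $g(u)\le g(1)$. ∎

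**Corollary 1.** *The following are always monotone:*

*(a) every $\mathcal D_\phi$ with $\phi$ affine on $[1,\infty)$, including total variation;*

*(b) the power divergences with $\lambda\le0$, including $\mathrm{KL}(p\,\|\,\tilde p)$;*

*(c) the divergence generated by $\phi_*(x)=\int_0^1(1-x^\lambda)\lambda^{-1}\,d\lambda$.*

*Proof.* For (a), normalize $\phi$ to vanish on $[1,\infty)$ and take $\gamma=0$. For (b), use the generator $(1-x^\lambda)/\lambda$, or $-\log x$ if $\lambda=0$. Then (3) holds with $\gamma=1$, because $x^\lambda\log x\le\log x\le x-1$. For (c), we have $-x\phi_*'(x)=(x-1)/\log x$, so (3) is an equality with $\gamma=1$. ∎

In particular, in any BN or DBN the parameter vectors within a given total variation of the original distribution form a set that is star-shaped about the original vector. Scaling back any simultaneous revision of the CPTs can never increase this distance.

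### 5.2. Non-monotone $\phi$-divergences

We now turn to the converse, starting with the growth of $\phi$ at infinity.

**Proposition 3.** *If $\phi'(\infty)=\infty$, there are fixed $t_0<t_1<t_2$ and a sequence of plans along which $\mathcal D_\phi(t_1)\to\infty$ while $\mathcal D_\phi(t_2)$ stays bounded. Hence $\rho(\phi)=\infty$.*

*Proof.* Assume $\phi\ge0$. Consider the wedge $W_n$ with $(t_0,t_1,t_2)=(1/5,3/5,4/5)$, and let $N$ be the number of tosses. Here $L_2=4^{a-b}$, so $1/4\le L_2\le4^N$.

The event $N>m$ requires at most $(2m+1)/3$ successes in the first $m$ tosses. Under $t_2$ its probability decays exponentially in $m$, uniformly in $n$. We can thus fix $\varepsilon>0$ with $\sup_n\mathbb E_{t_2}4^{\varepsilon N}<\infty$, and distinguish two cases.

*Case 1: $\phi(x)\le Cx^{1+\varepsilon}$ for some $C$ and all $x\ge1/4$.* Then $\mathcal D_\phi(t_2)\le C\,\mathbb E_{t_2}L_2^\varepsilon$, which is bounded in $n$.

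Under $t_1$, the walks $a-b$ and $2b-a$ both have drift $1/5$. By the strong law there is an $m$ such that, with probability at least $1/2$, neither ever falls below $-m$. The word $(SFSSF)^m$ stays in the region $b\le a\le2b+1$ and takes both walks to $m$. It follows that the event $E_n=\{N=n\}$ satisfies $\inf_n p_{t_1}(E_n)>0$.

Under $t_0$ the walk $a-b$ has negative drift, so $p_{t_0}(E_n)\to0$. With $x_n=p_{t_1}(E_n)/p_{t_0}(E_n)$, Jensen's inequality gives
$$\mathcal D_\phi(t_1)\ge p_{t_1}(E_n)\,\frac{\phi(x_n)}{x_n}\longrightarrow\infty .$$

*Case 2: there are $x_m\to\infty$ with $\phi(x_m)\ge x_m^{1+\varepsilon}$.* Use instead the ladder $H_{j,1}$, with $t_1=1/2$ and $t_2=1-t_0$. Choose $t_0$ so small that $R=1/(4t_0(1-t_0))$ satisfies $R^\varepsilon>4$.

Every atom has $-1\le a-b\le2$ and $L_2=(t_2/t_0)^{a-b}$. Thus $\mathcal D_\phi(t_2)$ is bounded in $j$. The atom $(SF)^{j+1}$ has $p_{t_1}=4^{-j-1}$ and $L_1=R^{j+1}$. Choose $j$ with $R^j<x_m\le R^{j+1}$. Since $\phi(x)/x$ is nondecreasing on $[1,\infty)$, this atom contributes at least $4^{-j-1}R^{\varepsilon j}$ to $\mathcal D_\phi(t_1)$. This tends to infinity with $m$. ∎

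**Theorem 3.** *Suppose $\mathcal D_\phi$ is monotone in every sampling plan. Then $\phi'(\infty)<\infty$, and either $\phi$ is affine on $[1,\infty)$ or*
$$\liminf_{x\downarrow0}\frac{\phi(x)}{\log\log(1/x)}>0. \tag{4}$$

*Proof.* By Proposition 3 we may assume that $\phi'(\infty)=0$, so that $\phi$ is nonincreasing. Suppose $\phi$ is not constant on $[1,\infty)$. By convexity there are $1<x_1<x_2<2$ with $\phi(x_1)-\phi(x_2)=2\gamma>0$.

Take the gate $G_n$ with $t_0=1/2$ and $t_i=x_i/2$, and let $F$ be the event that the first toss fails. Then $2\mathcal D_\phi(t_i)=\phi(x_i)+\mathbb E[\phi(L_i)\mid F]$, so monotonicity gives
$$\mathbb E[\phi(L_2)\mid F]\ge\mathbb E[\phi(L_1)\mid F]+2\gamma. \tag{5}$$

Let $h(s)=\phi(e^{-s})$, which is nonnegative and nondecreasing for $s\ge0$. We have $L_2\ge(2-x_2)^{n+1}\ge e^{-\beta_2n}$ for a constant $\beta_2>0$. The left side of (5) is therefore at most $h(\beta_2n)$.

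Given $F$, the variable $\log L_1$ is a negative constant plus a sum of $n$ independent, identically distributed, bounded terms with negative mean. By Hoeffding's inequality there are $\beta_1,\delta>0$ such that
$$\eta_n:=\Pr(L_1>e^{-\beta_1n}\mid F)\le e^{-\delta n}.$$
Since $\mathbb E[L_1\mid F]\le1$ and $\phi$ is nonincreasing, Jensen's inequality shows that this event contributes at least $\eta_n\phi(1/\eta_n)$ to $\mathbb E[\phi(L_1)\mid F]$. This bound tends to $0$ because $\phi'(\infty)=0$. So (5) implies
$$h(\beta_2n)\ge(1-e^{-\delta n})\,h(\beta_1n)+2\gamma-o(1)\ge\min\{h(\beta_1n),n\}+\gamma$$
for all $n\ge n_0$, where we may take $n_0\ge\gamma$.

Fix an integer $M\ge\max\{2,\beta_2/\beta_1\}$. Then $h(\beta_1Mn)\ge\min\{h(\beta_1n),n\}+\gamma$ for $n\ge n_0$. As $n_0M^j\ge\gamma j$, induction gives $h(\beta_1n_0M^j)\ge\gamma j$ for all $j\ge0$. Since $h$ is nondecreasing, $\liminf_{s\to\infty}h(s)/\log s\ge\gamma/\log M$, which is (4). ∎

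The growth rate in (4) cannot be improved. The generator $\phi_*$ of Corollary 1 is strictly convex, and
$$\phi_*(e^{-s})=\int_0^s\frac{1-e^{-z}}{z}\,dz\sim\log s .$$

We can now state the classification.

**Theorem 4.**

*(a) A symmetric $\phi$-divergence is always monotone if and only if it is a multiple of total variation.*

*(b) If $\phi(0)<\infty$, then $\mathcal D_\phi$ is always monotone if and only if $\phi$ is affine on $[1,\infty)$.*

*(c) A power divergence is always monotone if and only if $\lambda\le0$.*

*Each divergence excluded here already fails to be monotone in a one-way proportional analysis of a DBN with three variables per slice and positive CPTs.*

*Proof.* Sufficiency is Corollary 1. Necessity in (b) follows from Theorem 3. It covers (c), because $\phi_\lambda$ is strictly convex and finite at zero when $\lambda>0$.

For (a), Theorem 3 gives $\phi'(\infty)<\infty$. Equation (2) then gives $\phi(0)<\infty$, so $\phi$ is affine on $[1,\infty)$. By (2) it is also affine on $(0,1]$. Hence $\phi$ is a multiple of $(1-x)_+$ plus a multiple of $x-1$.

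All the failures occur in sampling plans, so the last claim follows from Proposition 1. ∎

**Example 3.** Take the gate $G_{200}$ with $t_0=0.5$ and the Hellinger generator $(\sqrt x-1)^2$. Then
$$\mathcal D_\phi(t)=2-2\sqrt{t/2}-2\sqrt{(1-t)/2}\,\Big(\sqrt{t/2}+\sqrt{(1-t)/2}\Big)^{200}.$$
Moving the parameter to $0.7$ gives $0.81$, while moving it to $0.99$ gives only $0.59$. The larger change almost closes the gate, so the tosses that would reveal it are rarely made.

### 5.3. Reversal factors

We next bound the size of a reversal. For $\phi\ge0$, let
$$\kappa(\phi)=\inf_{x\ne1}\frac{\phi(x)}{(\sqrt x-1)^2}.$$
By convexity, $\kappa(\phi)>0$ whenever $\phi''(1)$ exists and is positive.

**Theorem 5.** *Let $\phi\ge0$ be differentiable at $1$, with $\kappa(\phi)>0$. Then $\rho(\phi)$ is finite if and only if $\phi'(\infty)$ is finite. In that case*
$$1+\frac{\phi'(\infty)}{\phi(0)}\ \le\ \rho(\phi)\ \le\ 1+\frac{\phi'(\infty)}{\kappa(\phi)} .$$

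*Proof.* By Proposition 3 we may assume that $\phi'(\infty)<\infty$. No slope of $\phi$ exceeds $\phi'(\infty)$, so Lemma 1 and $\mathbb EL_1=1$ give
$$\mathcal D_\phi(t_1)\le\mathbb E\,\phi(L_2^u)+\phi'(\infty)\,(1-\mathbb EL_2^u).$$
The first term is at most $\mathcal D_\phi(t_2)$, since $L_2^u$ lies between $1$ and $L_2$.

The function $s\mapsto1-\mathbb EL_2^s$ is concave on $[0,1]$ and vanishes at both ends. It is therefore at most twice its value at $1/2$, so
$$1-\mathbb EL_2^u\le\mathbb E(\sqrt{L_2}-1)^2\le\mathcal D_\phi(t_2)/\kappa(\phi).$$
This proves the upper bound.

The lower bound is trivial if $\phi(0)=\infty$. Otherwise, write $\phi(x)=\phi'(\infty)x+\omega(x)$. Then $\omega(x)\to\phi(0)$ as $x\downarrow0$, and for every $\varepsilon>0$ we have $|\omega(x)|\le C_\varepsilon+\varepsilon x$.

In the gate $G_n$, fix $t\ne t_0$ and condition on a first failure. The likelihood ratio then has a mean independent of $n$ and tends to zero in probability. Hence the conditional mean of $\omega$ tends to $\phi(0)$, and
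$$\lim_{n\to\infty}\mathcal D_\phi(t)=t_0\,\phi(t/t_0)+(1-t_0)\,\phi(0)+(1-t)\,\phi'(\infty).$$
Letting $t_1\downarrow t_0$ and $t_2\uparrow1$, we obtain
$$\rho(\phi)\ge\frac{\phi(0)+\phi'(\infty)}{\phi(0)+\phi(x)/(x-1)},\qquad x=1/t_0 .$$
Finally let $t_0\uparrow1$ and use $\phi'(1)=0$. ∎

**Corollary 2.** *Every symmetric divergence satisfying the hypotheses of Theorem 5 has reversal factor at least $2$. Equality holds for the squared Hellinger distance, the triangular discrimination and the Jensen–Shannon divergence. For $0<\lambda<1$, we have $\rho(\phi_\lambda)=1/(1-\lambda)$.*

*Proof.* Differentiating (2) at $1$ gives $\gamma=0$, so $\phi(0)=\phi'(\infty)$. The first claim follows.

The three generators are
$$(\sqrt x-1)^2,\qquad \frac{(x-1)^2}{x+1},\qquad x\log x-(x+1)\log\frac{x+1}2 ,$$
with $\phi'(\infty)$ equal to $1$, $1$ and $\log2$. It suffices to check that $\kappa(\phi)\ge\phi'(\infty)$. This is immediate for the first two. For the third it is Lin's inequality [13], which says that the binary entropy of $r$, in bits, is at most $2\sqrt{r(1-r)}$. We apply it with $r=x/(x+1)$.

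For $\phi_\lambda$, the lower bound follows from $\phi_\lambda(0)=1/\lambda$ and $\phi_\lambda'(\infty)=1/(1-\lambda)$. For the upper bound, Hölder's inequality and $\mathbb EL_2=1$ give
$$\mathbb EL_2^\lambda\le\big(\mathbb EL_2^{u\lambda}\big)^{(1-\lambda)/(1-u\lambda)}\le\big(\mathbb EL_2^{u\lambda}\big)^{1-\lambda}\le\big(\mathbb EL_1^\lambda\big)^{1-\lambda}.$$
The second step uses $\mathbb EL_2^{u\lambda}\le1$, and the third uses Lemma 1. Bernoulli's inequality now yields $1-\mathbb EL_1^\lambda\le(1-\mathbb EL_2^\lambda)/(1-\lambda)$. ∎

Table 1 collects these values.

| Divergence | Reversal factor |
|---|---|
| Total variation | $1$ |
| $\mathrm{KL}(p\Vert\tilde p)$ and power divergences with $\lambda<0$ | $1$ |
| Squared Hellinger, triangular, Jensen–Shannon | $2$ |
| Power divergences with $0<\lambda<1$ | $1/(1-\lambda)$ |
| $\mathrm{KL}(\tilde p\Vert p)$, Jeffreys, and power divergences with $\lambda>1$ | $\infty$ |

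*Table 1. Exact reversal factors. Here $p$ is the original distribution and $\tilde p$ the varied one.*

### 5.4. The Chan–Darwiche distance

For the CD distance we can find the worst case in each degree. The proof divides $c-1$ by the sum-to-one relation. This is a standard step in the study of monomial sphere maps [7], and the same polynomials describe the one-dimensional statistical models of [2].

**Theorem 6.** *The least $\rho_d\ge1$ such that $\mathcal D_{\rm CD}(t_1)\le\rho_d\,\mathcal D_{\rm CD}(t_2)$ in every one-way proportional analysis of degree at most $d$ is*
$$\rho_d=\begin{cases}1,&d\le4,\\ 6/5,&d=5,\\ (\lfloor d/2\rfloor+1)/3,&d\ge6.\end{cases}$$

*Proof.* Let $\rho_d$ denote the displayed value. It is nondecreasing in $d$ and satisfies $\rho_d\ge(\lfloor d/2\rfloor+1)/3\ge(d+1)/6$ for all $d$.

*Step 1: reduction to two directions.* In the notation of (1), consider the seminorm
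$$w(U,V)=\max_y(a_yU-b_yV)-\min_y(a_yU-b_yV).$$
Then $\mathcal D_{\rm CD}(t_i)=w(U_i,V_i)$, where
$$U_i=\log\frac{t_i}{t_0},\qquad V_i=\log\frac{1-t_0}{1-t_i}.$$
The first expression is concave in $t_i$ and the second is convex, so $V_1/V_2\le u\le U_1/U_2\le1$. The identity
$$(U_1,V_1)=\frac{V_1}{V_2}\,(U_2,V_2)+\Big(\frac{U_1}{U_2}-\frac{V_1}{V_2}\Big)(U_2,0)$$
therefore gives $w(U_1,V_1)\le\max\{w(U_2,V_2),w(U_2,0)\}$.

It suffices to show that $w(1,0)\le\rho_d\,w(1,v)$ for every $v>0$. This is trivial if all $a_y$ vanish. Otherwise put $A=\max_ya_y-1\ge0$, so that $w(1,0)\le A+1$.

*Step 2: a lattice path.* The polynomial $c(x,z)=\sum_yc_yx^{a_y}z^{b_y}$ equals $1$ on the line $x+z=1$. Hence
$$c-1=(x+z-1)\,q$$
for a polynomial $q=\sum q_{a,b}x^az^b$. Comparing the top powers of $x$ shows that $q_{A,B}>0$ for some $B$ with $A+B\le d-1$.

For $(a,b)\ne(0,0)$, nonnegativity of the coefficients of $c$ gives
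$$q_{a-1,b}+q_{a,b-1}\ge q_{a,b}.$$
So every positive coefficient of $q$ away from the origin has a positive predecessor. The support of $q$ thus contains a path from $(0,0)$ to $(A,B)$, with $A$ steps $S=(1,0)$ and $B$ steps $F=(0,1)$.

Let $R$ be the difference between the largest and smallest values of $\ell(a,b)=a-vb$ on this path. The maximum of $\ell$ over the support of a product of polynomials is the sum of its maxima over the factors, and likewise for the minimum. On the support of $c-1$, the maximum of $\ell$ is therefore at least $1$ above its maximum on the path, and the minimum is at least $v$ below its minimum on the path. Neither extreme is zero, so both are attained in the support of $c$. Hence $w(1,v)\ge1+v+R$.

It remains to bound
$$Q=\frac{A+1}{1+v+R}.$$

*Step 3: the bound on $Q$.* If $A\le1$ or $B=0$, then $R\ge A$ and $Q\le1$. Otherwise, let $k$ be the least number of steps $F$ between two consecutive steps $S$.

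Suppose $k=0$, and put $m=A-2$. Then $R\ge\max\{2,A-vB\}$. Considering $v\ge m/B$ and $v<m/B$ separately gives $1+v+R\ge3+m/B$, so
$$Q\le\frac{(m+3)B}{3B+m}.$$
If $m=0$, this bound is $1$. If $m\ge1$, then
$$(m+B+4)(3B+m)-6B(m+3)=(m-B)^2+2B(B-3)+4m\ge0,$$
because $2B(B-3)\ge-4$ for integers $B$. Hence $Q\le(A+B+2)/6\le(d+1)/6\le\rho_d$.

Suppose $k\ge1$, and put $j=A-1\ge1$. Then $B\ge kj$, so $d\ge d_0:=(k+1)j+2$. The subwords $S$ and $SF^kS$ give $R\ge\max\{1,2-kv\}$. Considering $v\ge1/k$ and $v<1/k$ separately gives $1+v+R\ge2+1/k$, so
$$Q\le r(j,k):=\frac{j+2}{2+1/k}.$$
If $k=1$, then $r=(d_0/2+1)/3\le\rho_d$. If $k\ge2$, the inequality $r\le(d_0+1)/6$ is equivalent to $(k-1)j\ge3$. The remaining pairs $(j,k)$ are $(1,2)$, $(1,3)$ and $(2,2)$, with $d_0=5$, $6$ and $8$. For these,
$$r(1,2)=\tfrac65=\rho_5,\qquad r(1,3)=\tfrac97<\rho_6,\qquad r(2,2)=\tfrac85<\rho_8 .$$
This proves the upper bound.

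*Step 4: sharpness.* In the ladder $H_{j,k}$, take $t_0=\varepsilon^k$, $t_1=1/2$ and $t_2=1-\varepsilon$. After division by $k\log(1/\varepsilon)$, the vectors $(U_1,V_1)$ and $(U_2,V_2)$ tend to $(1,0)$ and $(1,1/k)$ as $\varepsilon\to0$.

We have $w(1,0)=j+2$. The function $a-b/k$ takes values in $[0,1]$ on $\mathcal C$, so it takes values in $[-1/k,2]$ on the atoms. Both ends are attained, at $F$ and at $SS$. The ratio of the two distances therefore tends to $r(j,k)$. Take $(j,k)=(1,2)$ for $d=5$, and $(j,k)=(\lfloor d/2\rfloor-1,1)$ for $d\ge6$. ∎

**Example 4.** The ladder $H_{2,1}$ has degree six and seven atoms, with exponents
$$(0,1),\ (2,0),\ (1,2),\ (3,1),\ (2,3),\ (4,2),\ (3,3).$$
Let $t_0=0.01$. Moving the parameter to $0.8$ gives a CD distance of $4\log80-\log4.95\approx15.93$. Moving it to $0.99$ gives only $3\log99\approx13.79$.

By Theorem 6, no such reversal can occur when a transition probability of a DBN with horizon at most five is varied proportionally. This includes the DBN example of [11], which has horizon four.

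## 6. Discussion

In a one-way analysis of a BN, the choice of divergence does not affect the ranking of two changes made in the same direction. We have shown that this remains true for Markov chains and fails for DBNs. Total variation and $\mathrm{KL}(p\,\|\,\tilde p)$ always favour the smaller change. With the squared Hellinger distance or the Jensen–Shannon divergence, choosing the smaller change loses at most a factor of two. With the CD distance the loss can grow linearly in the degree. Since an unrolled DBN is a BN, the same reversals occur in multilinear models when several CPTs are varied together.

Our classification is not complete for every generator. For those with $\phi(0)=\infty$ and $\phi'(\infty)<\infty$, the sufficient condition (3) and the necessary condition (4) identify the same critical growth rate at zero, but they do not coincide.

The uniqueness of total variation is also specific to $\phi$-divergences. Lemma 1 gives $\mathbb EL_1^\lambda\ge\mathbb EL_2^{u\lambda}$ for $\lambda\in[0,1]$, so the Chernoff information $-\log\min_{\lambda\in[0,1]}\mathbb EL^\lambda$ is symmetric and always monotone too. It would be useful to describe all such divergences, and to find a condition on the graph of a DBN that extends Theorem 1.
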